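\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\uS}{\underline{S}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}
\title{The central limit problem for a supercritical branching process in a random environment with integrable log-mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a branching process $\{Z_n,n\ge0\}$ in an i.i.d.\ random environment which survives with positive probability, and suppose that the logarithm $X$ of the offspring mean is integrable and not constant. With no further condition on the offspring laws, we find all non-degenerate limit laws of $(\ln Z_n-a_n)/b_n$ given $Z_n>0$, together with their domains of attraction. The limits form an infinite-dimensional class of self-decomposable laws, and they are not determined by the law of $X$. When every individual has at least one child, we also prove two-sided deviation inequalities. If in addition $X$ has finite variance, the limit is always normal, and we give the exact condition under which the usual confidence interval for $\EE X$ is asymptotically valid.
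\end{abstract}

\begin{keyword}
Branching processes; Random environment; Self-decomposable laws; Domains of attraction; Deviation inequalities
\MSC primary 60J80; 60K37; secondary 60F05; 60E07
\end{keyword}
\end{frontmatter}

\section{Introduction}

In a branching process in a random environment (BPRE), the offspring law is drawn afresh in each generation. Let $\xi=(\xi_n)_{n\ge0}$ be independent and identically distributed (i.i.d.), and let $\xi_n$ determine a law $\{p_i(\xi_n),i\ge0\}$ with generating function $f_n$ and mean $m_n$. The process is
\[
Z_0=1,\qquad Z_{n+1}=\sum_{i=1}^{Z_n}N_{n,i},
\]
where, given $\xi$, the $N_{n,i}$ are independent and $N_{n,i}$ has generating function $f_n$. We write $\PP_\xi,\EE_\xi$ for the quenched law and expectation, and $\PP,\EE$ for the annealed ones. Put
\[
X_n=\ln m_n,\qquad B_n=-\ln(1-p_0(\xi_n)),\qquad S_n=\sum_{k<n}X_k .
\]
A symbol without time index refers to generation $0$. Let $\mu=\EE X$ and $\sigma^2=\Var X$. Our standing assumption is
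\begin{equation}
\EE|X|<\infty,\qquad X\text{ is not constant},\qquad \mu>0,\qquad \EE B<\infty. \tag{A}
\end{equation}
Smith and Wilkinson \cite{SW} proved that, given the first two conditions, the last two hold if and only if the process survives with positive probability.

Limit theorems for $\ln Z_n$ usually rest on the decomposition $\ln Z_n=S_n+\ln W_n$, where $W_n=Z_ne^{-S_n}$. Under the condition
\begin{equation}\label{LlogL}
\EE\Big[\frac{Z_1}{m_0}\ln^+Z_1\Big]<\infty,
\end{equation}
the martingale $W_n$ has a positive limit on survival (see Tanny \cite{T88}). Then $\ln Z_n$ behaves like the random walk $S_n$, and only stable limits can occur. Assuming \eqref{LlogL}, $p_0=0$ and $\sigma^2<\infty$, Huang and Liu \cite{HL} proved the central limit theorem. Under stronger moment conditions, Grama, Liu and Miqueu \cite{GLM} and Fan, Hu and Liu \cite{FHL} obtained Berry--Esseen bounds and Cram\'er expansions, and Buraczewski and Damek \cite{BD} obtained a central limit theorem and Edgeworth expansions with extinction allowed.

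The inequalities of Xu \cite{Xu} are of a different kind. For $p_0=0$ they bound the upper tail of $\ln(Z_{n+n_0}/Z_{n_0})-n\mu$ under conditions on $X$ alone, so they also apply when $W_n\to0$. They leave open what the fluctuations of $\ln Z_n$ really are in this generality, and whether the law of $X$ determines them.

We answer these questions under (A) alone. The possible limit laws are the infinitely divisible laws whose L\'evy density satisfies three monotonicity conditions (Theorem \ref{class}), and we give a necessary and sufficient condition for attraction to each of them (Theorem \ref{doa}). The law of $X$ does not determine the limit, even when $X$ takes only two values (Theorem \ref{fixed}). It does when $\sigma^2<\infty$ and $\EE B^2<\infty$: the limit is then always normal (Theorem \ref{clt}).

We start from the inverse cumulant generating functions of Seneta \cite{Sen} and Heyde \cite{Hey}. In a random environment, normalizing constants of this kind were studied by Tanny \cite{T78}, and by Hong and Zhang \cite{HZ} for infinite means; see Iyer \cite{Iyer} for growth scales in varying environments. These constants depend on $\xi$ through a nonlinear recursion. The main new step is to show that the recursion fluctuates like a sum of independent, stochastically increasing random variables.

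Section 2 states the theorems, Section 3 applies them to confidence intervals, and Section 4 contains their proofs.

\section{Main results}

We call a non-degenerate law $\LL$ on $\mathbb R$ a \emph{limit law} of the BPRE if, for some constants $a_n\in\mathbb R$ and $b_n>0$, the law of $(\ln Z_n-a_n)/b_n$ under $\PP(\,\cdot\mid Z_n>0)$ converges weakly to $\LL$.

The function $K_n(s)=-\ln f_n(e^{-s})$ is concave and strictly increasing on $[0,\infty)$, with $K_n(0)=0$ and $K_n'(0)=m_n$. For $t\in\mathbb R$ define
\begin{equation}\label{phi}
\phi_n(t)=\ln\frac{K_n(s)}{s},\qquad\text{where } K_n(s)=e^{-t},
\end{equation}
and put $\phi_n(t)=-\infty$ if there is no such $s$. Then $\phi_n$ is continuous and nondecreasing, and $\phi_n(t)\uparrow X_n$ as $t\to\infty$. Informally, $e^{\phi_n(t)}$ is the offspring mean seen by a population of size $e^t$, in which families much rarer than $e^{-t}$ do not occur.

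By monotone convergence we can fix $t_*\ge0$ such that $c:=\EE\max\{\phi(t_*),-B-1\}>0$. Set
\[
\psi_n(t)=\max\{\phi_n(t\vee t_*),\,-B_n-1\},\qquad \bar\psi(t)=\EE\psi(t).
\]
Since $X\ge-B$, we have $\psi(t)\uparrow X$, and $\bar\psi$ increases from $c$ to $\mu$. If $p_0=0$ a.s., then $K(s)\ge s$, with strict inequality when $p_1<1$. In that case we take $t_*=0$, so that $\psi=\phi\ge0$ on $[0,\infty)$.

Let $\chi_b(x)=(-b)\vee(x\wedge b)$. For an infinitely divisible law, $\tau^2$ denotes the variance of the Gaussian component and $\Lambda$ the L\'evy measure. For $x>0$ we write $\Lambda_+(x)=\Lambda((x,\infty))$ and $\Lambda_-(x)=\Lambda((-\infty,-x))$.

\subsection{Domains of attraction}

The role of $S_n$ is taken by the sum of independent random variables
\[
T_n=\sum_{k<n}\psi_k(k\mu).
\]

\begin{theorem}\label{doa}
Assume {\rm(A)}. A non-degenerate law $\LL$ is a limit law of the BPRE if and only if $(T_n-a_n')/b_n'$ converges in law to $\LL$ for some constants $a_n'\in\mathbb R$, $b_n'>0$. Equivalently, $\LL$ is infinitely divisible and there are $\beta_n\to\infty$ such that
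\begin{align*}
\sum_{k<n}\PP\big(\pm\psi(k\mu)>x\beta_n\big)&\to\Lambda_\pm(x)\quad\text{at all continuity points }x>0,\\
\frac1{\beta_n^{2}}\sum_{k<n}\Var\chi_{\beta_n}\big(\psi(k\mu)\big)&\to\tau^2+\int(x^2\wedge1)\,\Lambda(dx).
\end{align*}
\end{theorem}

The criterion involves only the offspring law of a single generation. The theorem does not assert that $\ln Z_n$ and $T_n$ have the same norming constants.

\subsection{The class of limit laws}

For $1\le\alpha\le2$, let $\mathcal L_\alpha$ be the set of non-degenerate infinitely divisible laws, with any shift and any $\tau^2\ge0$, whose L\'evy measure has a density $\pi$ (possibly zero) such that, on $x>0$,
\begin{equation}\label{La}
\begin{gathered}
x^{1+\alpha}\pi(x)\text{ is nonincreasing},\qquad x^{1+\alpha}\pi(-x)\text{ is nondecreasing},\\
x\,\pi(-x)\text{ is nonincreasing}.
\end{gathered}
\end{equation}

\begin{theorem}\label{class}
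A non-degenerate law is a limit law of some BPRE satisfying {\rm(A)} if and only if it belongs to $\mathcal L_\alpha$ for some $\alpha\in[1,2]$.
\end{theorem}

Besides the stable laws of index at least $1$, the class contains the tempered laws with $\pi(x)=x^{-1-\alpha}e^{-x}\mathbf 1_{\{x>0\}}$, $1\le\alpha<2$. It also contains the stable laws of index less than $1$ without positive jumps, although $X$ is integrable. All its members are self-decomposable, but the gamma laws, for example, are excluded. The first condition in \eqref{La} is the one which defines $\alpha$-selfdecomposable laws (see Maejima and Ueda \cite{MU}); on the negative half-line it is reversed.

\subsection{A prescribed random walk}

The next theorem fixes the law of $(S_n)$ and lets the offspring laws vary.

\begin{theorem}\label{fixed}
Let $F$ be a non-degenerate law on $[0,\infty)$ with finite mean.

{\rm(i)} Suppose that the tail of $F$ is regularly varying with index $-\alpha$, where $1\le\alpha<2$. Then the limit laws of the BPREs with $p_0=0$ a.s.\ and $X\sim F$ are exactly the members of $\mathcal L_\alpha$ with $\Lambda_-=0$.

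{\rm(ii)} Suppose that $F$ has finite variance. Then every non-degenerate stable law of index in $(0,2)$ with $\Lambda_+=0$ is a limit law of a BPRE satisfying {\rm(A)} with $X\sim F$.
\end{theorem}

\subsection{The central limit theorem}

For $z\ge1$ define
\[
\mu_0(z)=\ln z,\qquad \mu_{k+1}(z)=\mu_k(z)+\bar\psi(\mu_k(z)),\qquad \mu_n=\mu_n(1).
\]

\begin{theorem}\label{clt}
Assume {\rm(A)}, $\sigma^2<\infty$ and $\EE B^2<\infty$. Then, given $Z_n>0$, $(\ln Z_n-\mu_n)/(\sigma\sqrt n)$ converges in law to $N(0,1)$. If $p_0=0$ a.s., then $\mu_n$ can be replaced by $n\mu$ if and only if
\begin{equation}\label{half}
\lim_{z\to\infty}\sqrt{\ln z}\ \EE\ln\frac{m_0}{\EE_\xi\min(Z_1,z)}=0 .
\end{equation}
\end{theorem}

The condition on $B$ is void when $p_0=0$. By Theorem \ref{fixed}(ii), it cannot be dropped in general.

To compare \eqref{half} with \eqref{LlogL}, let the environment choose between two offspring laws on $\{1,2,\dots\}$ with different means. Let one be bounded, and let the other satisfy $\EE(N-z)^+\sim(\ln z)^{-\kappa}$. Then \eqref{half} means $\kappa>1/2$, while \eqref{LlogL} means $\kappa>1$.

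\subsection{Two-sided deviation inequalities}

With the same centering, bounds of the type proved in \cite{Xu} hold for both tails. Let
\[
\varepsilon_n(x)=\sup\ \PP\Big(\max_{k\le n}\Big|\sum_{i<k}(V_i-\EE V_i)\Big|>x\Big),
\]
where the supremum is over independent $V_i\ge0$ stochastically dominated by $X$.

\begin{theorem}\label{dev}
Assume {\rm(A)} and $p_0=0$ a.s., and put $\gamma=1-\EE p_1>0$. Then for all $n_0\ge0$, $n\ge1$ and $x>0$,
\[
\PP\Big(\big|\ln Z_{n+n_0}-\mu_n(Z_{n_0})\big|>\mu\big(1+5x/\gamma\big)\Big)\le5\big(e^{-x}+\varepsilon_n(x)\big).
\]
If $\EE X^k\le\frac12k!\,vH^{k-2}$ for all $k\ge2$ and some constants $v,H>0$, then
\begin{equation}\label{bern}
\varepsilon_n(x)\le2\exp\Big\{-\frac{x^2}{2(nv+Hx)}\Big\}.
\end{equation}
If $\EE X^p<\infty$ for some $p\in(1,2]$, then $\varepsilon_n(x)\le2^{p+1}n\,\EE X^p/x^p$.
\end{theorem}

\section{Application to confidence intervals}

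In this section we assume (A) and $p_0=0$ a.s.

\subsection{Confidence intervals for $\mu$}

\begin{proposition}
Let $\sigma^2<\infty$, fix $n_0\ge0$ and $\delta\in(0,1)$, and let $q$ be the $(1-\delta/2)$-quantile of $N(0,1)$. The probability that the interval with endpoints
\[
\frac1n\ln\frac{Z_{n+n_0}}{Z_{n_0}}\pm\frac{\sigma q}{\sqrt n}
\]
contains $\mu$ tends to $1-\delta$ if and only if \eqref{half} holds.
\end{proposition}

\pf Put $\Delta_n=(n\mu-\mu_n)/(\sigma\sqrt n)$. By Theorem \ref{clt}, the probability equals $\Phi(\Delta_n+q)-\Phi(\Delta_n-q)+o(1)$, where $\Phi$ is the standard normal distribution function. This tends to $1-\delta$ exactly when $\Delta_n\to0$, that is, when \eqref{half} holds. \done

\subsection{Confidence intervals for $Z_{n+n_0}$}

When the law of the environment is known, Theorem \ref{dev} gives a two-sided forecast for every $n$.

\begin{proposition}
Assume the moment condition of \eqref{bern}. Let $\delta\in(0,1)$, $l=\ln(15/\delta)$ and $x=\sqrt{2nvl}+(2H+1)l$. Then $Z_{n+n_0}$ lies between the two numbers $\exp\{\mu_n(Z_{n_0})\pm\mu(1+5x/\gamma)\}$ with probability at least $1-\delta$.
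\end{proposition}

\pf We have $x\ge l$ and $x(x-2Hl)\ge2nvl$. So the bound in Theorem \ref{dev} is at most $15e^{-l}=\delta$. \done

\section{Proofs of Theorems}

Put $R_k=|X_k|+B_k+1$ and $\uS_n=\sum_{k<n}\psi_k(t_*)$. Then $|\psi_k|\le R_k$, $\EE R<\infty$ and $\uS_n/n\to c$ a.s. Since $K(1)\ge1-f(e^{-1})>e^{-B-1}$ and $K(s)/s$ is nonincreasing,
\begin{equation}\label{agree}
t\ge t_*\vee(B+1)\quad\Longrightarrow\quad s\le1\text{ in \eqref{phi}, and }\psi(t)=\phi(t).
\end{equation}
Let $\Gamma$ be independent of everything else, with $\PP(\Gamma\le t)=\exp(-e^{-t})$, and let $\FF_k=\sigma(\Gamma,\xi_0,\dots,\xi_{k-1})$. The first lemma restates the identity behind the Seneta--Heyde norming.

\begin{lemma}\label{rep}
Let $Z_0=z\ge1$. Put $Y_0=\ln z+\Gamma$ and $Y_{k+1}=Y_k+\phi_k(Y_k)$, with $-\infty$ absorbing. Then for all $n$ and $u\in\mathbb R$,
\[
\PP_\xi(Y_n\le u)=\EE_\xi\exp(-e^{-u}Z_n)=\PP_\xi(\ln Z_n+\Gamma\le u).
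\]
\end{lemma}

\pf In \eqref{phi} we have $t+\phi_k(t)=-\ln s$. Hence $t+\phi_k(t)\le u$ if and only if $e^{-t}\ge K_k(e^{-u})$, and this remains true when $\phi_k(t)=-\infty$. Iterating, $Y_n\le u$ if and only if $e^{-\Gamma}\ge zK_0\circ\dots\circ K_{n-1}(e^{-u})$. Since $e^{-\Gamma}$ is standard exponential, this has probability $(f_0\circ\dots\circ f_{n-1}(\exp(-e^{-u})))^z$. That is the first equality. The second follows by conditioning on $Z_n$. \done

Call $(u_k)_{k\ge l_0}$ an \emph{orbit} if $u_{l_0}$ is finite and $\FF_{l_0}$-measurable and $u_{k+1}=u_k+\psi_k(u_k)$. Let $U$ be the orbit with $U_0=0$. Every orbit satisfies $u_{k+j}-u_k\ge\uS_{k+j}-\uS_k$, so it tends to infinity. Two orbits keep their order, and their distance is nondecreasing. Let $\nu$ be the Stieltjes measure of $\bar\psi$, which is finite. Part (b) below is a Seneta--Heyde type statement; compare \cite{T78}.

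\begin{lemma}\label{gap}
{\rm(a)} There is a constant $C$ such that for every orbit, every $l\ge l_0$, every $\FF_l$-measurable $L\ge1$ and $\theta\in\{0,1\}$,
\begin{multline*}
\EE\Big[\sum_{k\ge l}\big(\psi_k(u_k+L)-\psi_k(u_k-\theta L)\big)\Bigm|\FF_l\Big]\\
\le CL\int\PP\Big(\inf_{k\ge l}u_k\le t+\theta L\Bigm|\FF_l\Big)\nu(dt).
\end{multline*}
{\rm(b)} The distance between two orbits is a.s.\ bounded.
\end{lemma}

\pf (a) As $\psi_k$ is independent of $\FF_k$, we may replace it by $\bar\psi$. The sum then becomes
\[
\int\#\{k\ge l:u_k\in[t-L,t+\theta L]\}\,\nu(dt).
\]
By the strong law there is $C_0$ such that $\PP(\uS_j>2x\text{ for all }j\ge C_0x)\ge1/2$ for all $x\ge1$. So at each visit to the interval there is conditional probability at least $1/2$ of no visit $\lceil C_0L\rceil$ or more steps later. Given a first visit, the expected number of visits is therefore at most $2\lceil C_0L\rceil$. This gives (a).

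(b) We may assume $u\le u'$. Take $L=2(u_l'-u_l)+1$. If the distance ever exceeds $L$, then the sum in (a) with $\theta=0$ exceeds $L/2$. By Markov's inequality, the distance is unbounded with probability at most $2C\int\PP(\inf_{k\ge l}u_k\le t)\,\nu(dt)$. This tends to $0$ as $l\to\infty$. \done

\begin{lemma}\label{red}
If $b_n\to\infty$, then for all $a_n$ and every bounded Lipschitz function $h$,
\[
\EE\Big[h\Big(\frac{\ln Z_n-a_n}{b_n}\Big)\Bigm|Z_n>0\Big]-\EE h\Big(\frac{U_n-a_n}{b_n}\Big)\to0 .
\]
\end{lemma}

\pf Take $z=1$ and $\mathcal S=\{Y_k>-\infty\text{ for all }k\}$. By Lemma \ref{rep}, $\PP(Z_n>0)=\PP(Y_n>-\infty)\downarrow\PP(\mathcal S)>0$. All positive states of the Markov chain $Z$ are transient, so $Z_n\to\infty$ on survival. By Lemma \ref{rep} again, $Y_n\to\infty$ in probability on $\mathcal S$.

The variables
\[
\zeta_l=\sup_{k\ge l}\big(t_*\vee(B_k+1)-\uS_k+\uS_l\big)
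\]
are identically distributed, and they are finite because $B_k/k\to0$ a.s. On $\{Y_l\ge\zeta_l\}$, induction and \eqref{agree} show that $Y$ coincides with an orbit from time $l$ on. Since $\PP(\mathcal S\cap\{Y_l<\zeta_l\})\to0$, Lemma \ref{gap}(b) gives $\sup_n|Y_n-U_n|<\infty$ a.s.\ on $\mathcal S$. Writing $h_n(x)=h((x-a_n)/b_n)$, we obtain
\[
\EE[h_n(\ln Z_n);Z_n>0]=\EE[h_n(U_n);\mathcal S]+o(1).
\]
For fixed $l$, the orbit started from $0$ at time $l$ is independent of $\FF_l$ and stays at bounded distance from $U$. Hence $\EE[h_n(U_n);Y_l>-\infty]=\PP(Y_l>-\infty)\EE h_n(U_n)+o(1)$. Let $l\to\infty$ to conclude. \done

\subsection{Proof of Theorem \ref{doa}}

In the next four lemmas, $n$ and $b$ tend to infinity along a common sequence, whose index we suppress. We call a random variable \emph{$b$-tight} if it equals a deterministic number plus $O_{\PP}(b)$.

\begin{lemma}\label{classical}
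Let $V_0,\dots,V_{n-1}$ be a row of independent random variables with $\max_k\PP(|V_k|>xb)\to0$ for every $x>0$.

{\rm(a)} There are constants $a$ such that $(\sum V_k-a)/b$ converges in law to $\LL$ if and only if $\LL$ is infinitely divisible and
\begin{equation}\label{crit}
\sum_k\PP(\pm V_k>xb)\to\Lambda_\pm(x),\qquad \frac1{b^2}\sum_k\Var\chi_b(V_k)\to\tau^2+\int(x^2\wedge1)\,d\Lambda,
\end{equation}
the first limit holding at all continuity points $x>0$.

{\rm(b)} If $\sum V_k$ is $b$-tight, then $\max_{k\le n}|\sum_{i<k}(V_i-\EE\chi_b(V_i))|=O_{\PP}(b)$. If moreover $V_k=\psi_k(t_k)$ with $t_k\ge ck/2$, then $n=O(b^2)$.
\end{lemma}

\pf Part (a) is the classical criterion for triangular arrays; see \cite[\S25]{GK} and \cite[Section VII.2]{JS}.

For (b), apply (a) along convergent subsequences. This gives $\sum\Var\chi_b(V_k)=O(b^2)$, $\sum\PP(|V_k|>b)=O(1)$ and $\max|V_k|=O_{\PP}(b)$. Hence $\sum|V_k-\chi_b(V_k)|=O_{\PP}(b)$, and Kolmogorov's inequality gives the first claim. Since $X$ is not constant, Fatou's lemma shows that $\Var\chi_b(\psi(t))$ is bounded away from $0$ for large $t$ and $b$. This gives the second claim. \done

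\begin{lemma}\label{stab}
Let $w_k\ge\min(ck/2,\sqrt b)$ be deterministic, and fix $D\ge1$. Then
\[
\sum_{k<n}\EE\big[|\psi_k(U_k)-\psi_k(w_k)|;\ |U_k-w_k|\le Db\big]=o(b).
\]
\end{lemma}

\pf Let $L=Db$ and $l=\lceil2L/c\rceil$. Since $\psi_k\le X_k$, the $k$-th term is at most $(\mu-\EE\bar\psi(U_k))+(\mu-\bar\psi(w_k))$. This tends to $0$ as $k,b\to\infty$, so the terms with $k<l$ contribute $o(l)=o(b)$. By Lemma \ref{gap}(a) with $\theta=1$, the other terms contribute at most
\[
CL\int\PP\Big(\inf_{k\ge l}\uS_k\le t+L\Big)\nu(dt).
\]
The integral tends to $0$ by the strong law and dominated convergence. \done

Put $\bar\psi_b(t)=\EE\chi_b(\psi(t))$ and define a deterministic path, depending on $b$, by
\[
y_0=0,\qquad y_{k+1}=y_k+\bar\psi_b(y_k).
\]
We have $\sup_t|\bar\psi_b(t)-\bar\psi(t)|\le\EE(R-b)^+\to0$. So for large $b$ the steps of $y$ lie in $[c/2,2\mu]$, and they tend to $\mu$ as $k,b\to\infty$. The next lemma is the core of the proof.

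\begin{lemma}\label{dec}
Let $\widetilde T_k=\sum_{i<k}\psi_i(y_i)$. If $U_n$ or $\widetilde T_n$ is $b$-tight, then
\[
U_n-\widetilde T_n=o_{\PP}(b),\qquad U_n-y_n=O_{\PP}(b),\qquad n=O(b^2).
\]
\end{lemma}

\pf It suffices to prove
\begin{equation}\label{tube}
\max_{k\le n}|U_k-y_k|=O_{\PP}(b).
\end{equation}
Indeed, $U_k-\widetilde T_k=\sum_{i<k}(\psi_i(U_i)-\psi_i(y_i))$, so Lemma \ref{stab} then gives the first claim, and Lemma \ref{classical}(b) the last.

\emph{Case 1: $\widetilde T_n$ is $b$-tight.} By Lemma \ref{classical}(b), $\max_k|\widetilde T_k-y_k|=O_{\PP}(b)$. Consider the event
\[
\max_{k\le n}|\widetilde T_k-y_k|\le\frac{Db}2,\qquad \sum_{k<n}|\psi_k(U_k)-\psi_k(y_k)|\,\mathbf 1_{\{|U_k-y_k|\le Db\}}\le\frac{Db}2 .
\]
On it, induction on $k$ gives $|U_k-y_k|\le Db$ for all $k\le n$. By Lemma \ref{stab}, its probability is eventually close to $1$ if $D$ is large. This proves \eqref{tube}.

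\emph{Case 2: $U_n$ is $b$-tight.} We first adapt L\'evy's inequality. Let $U'$ be an independent copy of $U$. Suppose that $|U_k-U_k'|$ first exceeds $x$ at time $k\le n$, say with $U_k>U_k'+x$. Start an auxiliary orbit from $U_k'$ at time $k$, driven by the environment of $U$. At time $n$ it lies below $U_n-x$. By symmetry it is at least $U_n'$ with conditional probability at least $1/2$. Therefore
\[
\PP\Big(\max_{k\le n}|U_k-U_k'|>x\Big)\le2\,\PP(|U_n-U_n'|>x).
\]
Let $w_k$ be a median of $U_k$. Stopping at the first $k$ with $|U_k-w_k|>x$ gives $\PP(\max_k|U_k-w_k|>x)\le2\PP(\max_k|U_k-U_k'|>x)$. Hence
\begin{equation}\label{wtube}
\max_{k\le n}|U_k-w_k|=O_{\PP}(b).
\end{equation}
As $\inf_kU_k>-\infty$, this stays true when $w_k$ is replaced by $w_k\vee\sqrt b$. We make this replacement.

It remains to compare $w$ with $y$. By \eqref{wtube} and Lemma \ref{stab}, $\max_k|w_k-\sum_{i<k}\psi_i(w_i)|=O_{\PP}(b)$. Lemma \ref{classical}(b) then yields the deterministic bound
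\[
\max_{k\le n}\Big|w_k-\sum_{i<k}\bar\psi_b(w_i)\Big|=O(b).
\]
Let $\Delta=b\vee\max_{k\le n}|w_k-y_k|$. Since $\psi$ is monotone and $\chi_b$ is $1$-Lipschitz,
\begin{equation}\label{Delta}
\Delta\le O(b)+\sum_{k<n}|\bar\psi(w_k)-\bar\psi(y_k)|.
\end{equation}
Fix $D$ so that the events $E_k=\{|U_k-w_k|\le Db\}$ all have probability at least $1/2$. Since $E_k$ is independent of $\psi_k$,
\begin{align*}
\tfrac12|\bar\psi(w_k)-\bar\psi(y_k)|&\le\EE\big[|\psi_k(U_k)-\psi_k(w_k)|;E_k\big]\\
&\quad+\EE\big[|\psi_k(U_k)-\psi_k(y_k)|;\ |U_k-y_k|\le(D+1)\Delta\big].
\end{align*}
Apply Lemma \ref{stab} to the first term, and to the second with $\Delta$ in place of $b$. The sum in \eqref{Delta} is then $o(\Delta)$, so $\Delta=O(b)$. Together with \eqref{wtube}, this proves \eqref{tube}. \done

\begin{lemma}\label{riem}
Let $n'$ be an integer with $|y_n-n'\mu|\le2\mu$. If one of the rows $(\psi_k(y_k))_{k<n}$ and $(\psi_k(k\mu))_{k<n'}$ satisfies \eqref{crit}, then so does the other, with the same limits.
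\end{lemma}

\pf Let $g\ge0$ be bounded and monotone. Both $\sum_{k<n}g(y_k)(y_{k+1}-y_k)$ and $\mu\sum_{k<n'}g(k\mu)$ are within $3\mu\sup g$ of $\int_0^{y_n}g$. The steps of $y$ tend to $\mu$. So for every $\epsilon>0$ and all large $b$,
\begin{equation}\label{rs}
\Big|\sum_{k<n}g(y_k)-\sum_{k<n'}g(k\mu)\Big|\le\epsilon\sum_{k<n}g(y_k)+C_\epsilon\sup g .
\end{equation}
Also $n'\sim n$, and $n=O(b^2)$ by Lemma \ref{classical}(b). Hence for both rows $b^{-2}\sum(\EE\chi_b(V_k))^2=\mu^2n/b^2+o(1)$, which is bounded.

Now take $g(t)=\PP(\pm\psi(t)>xb)$ and $g(t)=b^{-2}\EE[\chi_b(\psi(t)^\pm)^2]$. These functions are monotone, $\sup g\to0$, and their sums over the row satisfying \eqref{crit} are bounded. By \eqref{rs}, the sums over the two rows differ by $o(1)$. \done

We need one more observation, which fills gaps in a sequence of times. Let $A$ be $U$ or $T$. If $n,b\to\infty$ and $0\le r=O(b)$, then
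\[
A_{n+r}-A_n=r\mu+o_{\PP}(b).
\]
Indeed, this holds for $S$, and $(S_{n+r}-S_n)-(A_{n+r}-A_n)$ is nonnegative with mean $o(b)$. Suppose now that $n_j,b_j\to\infty$, that $|n_{j+1}-n_j|=O(b_j)$, and that $(A_{n_j}-a_j)/b_j$ converges in law to $\LL$. For each large $n$ take the last $j$ with $n_j\le n$. Then $(A_n-a_j-(n-n_j)\mu)/b_j$ converges in law to $\LL$ along all $n$.

\emph{Necessity.} Let $\LL$ be a limit law with constants $a_n,b_n$. Lemmas \ref{red} and \ref{dec}, used with $b=b_n\vee n^{1/4}$, give $n=O(b^2)$. So $b=b_n$ for large $n$, and $b_n\to\infty$. By Lemma \ref{red}, $(U_n-a_n)/b_n$ converges in law to $\LL$. Since $|U_{n+1}-U_n|\le R_n$, the convergence of types theorem gives $b_{n+1}\sim b_n$ and $a_{n+1}-a_n=o(b_n)$.

By Lemma \ref{dec} with $b=b_n$, $(\widetilde T_n-a_n)/b_n$ converges to $\LL$ and $y_n=a_n+O(b_n)$. Put $n'=\lfloor y_n/\mu\rfloor$. By Lemmas \ref{classical}(a) and \ref{riem}, $T_{n'}/b_n$ converges to $\LL$ after centering. Consecutive values of $n'$ differ by $O(b_n)$, so the observation applies.

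\emph{Sufficiency.} Let $(T_j-a_j')/b_j'$ converge in law to $\LL$. As above, using Lemma \ref{classical}(b),
\begin{equation}\label{bprime}
j=O(b_j'^{\,2}),\qquad b_{j+1}'\sim b_j' .
\end{equation}
Take $b=b_j'$ and let $n_j$ be the first $n$ with $y_n\ge j\mu$. By Lemmas \ref{riem} and \ref{dec}, $U_{n_j}/b_j'$ converges to $\LL$ after centering, and $U_{n_j}=j\mu+O_{\PP}(b_j')$. Thus $U_{n_{j+1}}-U_{n_j}=O_{\PP}(b_j')$. The increments of $U$ dominate those of $\uS$, so $|n_{j+1}-n_j|=O(b_j')$. The observation and Lemma \ref{red} show that $\LL$ is a limit law.

The explicit criterion follows from \eqref{bprime} and Lemma \ref{classical}(a). \done

\subsection{Proof of Theorem \ref{class}}

For a L\'evy density $\pi$ and $\alpha\in[1,2]$, put $G_\pm(u)=\Lambda_\pm(u^{-1/\alpha})$. Then
\[
x^{1+\alpha}\pi(\pm x)=\alpha\,G_\pm'(x^{-\alpha})\quad\text{a.e.}
\]
So \eqref{La} says that $G_+$ is convex, $G_-$ is concave, and $uG_-'(u)$ is nondecreasing.

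\medskip\noindent\emph{Necessity.} By Theorem \ref{doa}, $(T_n-a_n)/b_n$ converges in law to $\LL$ for some constants, and $b_n$ satisfies \eqref{bprime}. By L\'evy's theorem, a limit of normed partial sums of independent, asymptotically negligible variables is self-decomposable. Thus $\Lambda$ has a density $\pi$ with $x\pi(\pm x)$ nonincreasing on $x>0$; see \cite[Theorem 15.3 and Corollary 15.11]{Sato}. This is the third condition in \eqref{La}.

Let $1\le p<2$ be such that $\EE R^p<\infty$; the value $p=1$ is always allowed. The second limit in \eqref{crit} is positive, and the expression converging to it is at most $n\EE[(R/b_n)^2\wedge1]=o(nb_n^{-p})$. Hence $b_n^p=o(n)$. Put $\ell(r)=\min\{n:b_n\ge r\}$. Then $b_{\ell(r)}\sim r$, and
\begin{equation}\label{alpha}
\alpha:=\limsup_{r\to\infty}\frac{\ln\ell(r)}{\ln r}\in[p,2].
\end{equation}

Let $N_\pm(n,r)=\sum_{k<n}\PP(\pm\psi(k\mu)>r)$. Since $\psi$ is nondecreasing, $N_+$ is convex in $n$ and $N_-$ is concave in $n$. By \eqref{crit},
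\[
N_\pm(\ell(ur),r)\to\Lambda_\pm(1/u)=G_\pm(u^\alpha)\qquad\text{as }r\to\infty,\text{ for each }u>0.
\]
Fix $q>1$ and $u>0$. Put $\ell_j=\ell(q^j)$ and $d_j=\ell_{j+1}-\ell_j$, which is positive for large $j$. By \eqref{alpha}, $\limsup d_j^{1/j}=q^\alpha$. Therefore
\begin{equation}\label{ratio}
\liminf_j d_{j+1}/d_j\le q^\alpha\le\limsup_j d_{j+1}/d_j .
\end{equation}
With $r=q^j/u$, convexity gives
\[
N_+(\ell_{j+2},r)-N_+(\ell_{j+1},r)\ge\frac{d_{j+1}}{d_j}\big(N_+(\ell_{j+1},r)-N_+(\ell_j,r)\big).
\]
Let $j\to\infty$ along a subsequence realizing the upper limit in \eqref{ratio}. With $Q=q^\alpha$ and $s=u^\alpha$, we get
\[
G_+(Q^2s)-G_+(Qs)\ge Q\big(G_+(Qs)-G_+(s)\big).
\]
So the piecewise linear interpolation of $G_+$ on the grid $\{Q^i:i\in\mathbb Z\}$ is convex. Letting $Q\downarrow1$ shows that $G_+$ is convex. The same argument with the lower limit in \eqref{ratio} shows that $G_-$ is concave. Hence $\LL\in\mathcal L_\alpha$.

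\medskip\noindent\emph{Sufficiency.} Let $\LL\in\mathcal L_\alpha$, and let $g_\pm$ be the right derivatives of $G_\pm$. If $\alpha=2$, then $g_+=0$, since otherwise $\int_0^1x^2\pi(x)\,dx=\infty$. We first build increasing summands attracted to $\LL$, and then offspring laws which produce them.

\emph{Step 1: the summands.} If $\alpha<2$, let $\bar F$ be the tail of any integrable law on $[0,\infty)$ which is regularly varying with index $-\alpha$. Let $\eta:[0,\infty)\to(0,1]$ be continuous and strictly decreasing, with $\eta(0)=1$ and $\eta(v)\sim\bar F(v)/\ln v$. If $\alpha=2$, take $\bar F(v)\sim v^{-2}\ln^2v$ and $\eta(v)=(1+v)^{-2}\ln(e+v)$; then $v^2\eta(v)$ is increasing.

Define $b_n$ by $n\eta(b_n)=1$. This sequence is regularly varying with index $1/\alpha$. Also $b_n^2/n$ is equivalent to a nondecreasing sequence tending to infinity. For $x>0$ we have $n\eta(xb_n)\to x^{-\alpha}$ and $n\bar F(xb_n)\to\infty$.

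Let $I(\rho)=\int_0^\rho2v\bar F(v)\,dv$, and choose $\rho_k\uparrow\infty$ with $I(\rho_k)=(2\tau^2/\alpha+o(1))\,b_k^2/k$. Then
\begin{equation}\label{rho}
\frac1{b_n^2}\sum_{k<n}I(\rho_k)\to\tau^2,\qquad \rho_n=o(b_n).
\end{equation}
The first relation is Karamata's theorem. The second holds because $I(xb_n)\ge x^2b_n^2\bar F(xb_n)$ is of larger order than $b_n^2/n$ for every $x>0$.

If $\alpha<2$, fix $\alpha'\in(\alpha,2)$. By Potter's bound and the uniform convergence theorem \cite{BGT}, there are $C$ and $\delta_n\downarrow0$ such that, for large $n$,
\begin{equation}\label{potter}
n\eta(xb_n)\le Cx^{-\alpha'}\ \text{ on }(0,1],\qquad n\eta(xb_n)\le2x^{-\alpha}\ \text{ on }[\delta_n,1].
\end{equation}
Put $\kappa_n=\delta_n^{-(2-\alpha')/2}$ if $\alpha<2$, and $\kappa_n=n$ if $\alpha=2$. For $k\ge0$ and $v\ge0$ define
\begin{align*}
H_0(k,v)&=\min\{\bar F(v),\ \eta(v)g_+(k\eta(v)),\ \kappa_k\eta(v)\},\\
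H_+(k,v)&=\bar F(v)\mathbf 1_{\{v<\rho_k\}}+H_0(k,v)\mathbf 1_{\{v\ge\rho_k\}},\\
H_-(k,v)&=\min\{\bar F(v),\ \eta(v)g_-((k+1)\eta(v))\}.
\end{align*}
By \eqref{La}, both $H_\pm$ are nonincreasing in $v$, $H_+$ is nondecreasing in $k$, and $H_-$ is nonincreasing in $k$. Let $\omega_\pm$ be independent and uniform on $(0,1)$, and put
\[
A_\pm(k)=\sup\{v\ge0:H_\pm(k,v)>\omega_\pm\},\qquad\sup\emptyset=0.
\]
Then $\PP(A_\pm(k)>v)=H_\pm(k,v+)\le\bar F(v)$. Moreover $A_+(k)$ increases to a variable $A_+(\infty)$ with tail $\bar F$, and $A_-(k)$ decreases to a limit $A_-(\infty)$.

We check \eqref{crit} for independent variables distributed as $A_+(k)$, $k<n$, and likewise for $A_-$. For fixed $x>0$, Riemann sums of mesh $\eta(xb_n)$ give
\[
\sum_{k<n}H_\pm(k,xb_n)\to\int_0^{x^{-\alpha}}g_\pm(u)\,du=\Lambda_\pm(x),
\]
because $\bar F/\eta\to\infty$, $\kappa_k\to\infty$ and $\rho_n=o(b_n)$. The means are bounded and $n/b_n^2\to0$. So, up to $o(1)$, the variance sum in \eqref{crit} equals
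\begin{equation}\label{second}
\int_0^12x\sum_{k<n}H_\pm(k,xb_n)\,dx .
\end{equation}

For $H_-$, the sum in \eqref{second} is at most $G_-(n\eta(xb_n))$. If $\alpha=2$, this is at most $G_-(x^{-2})=\Lambda_-(x)$. If $\alpha<2$, it is $O(x^{-\alpha'})$ by concavity and \eqref{potter}. By dominated convergence, \eqref{second} tends to $\int_0^12x\Lambda_-(x)\,dx$.

For $H_+$, the parts with $v<\rho_k$ contribute $\tau^2+o(1)$, by \eqref{rho}. The remaining parts vanish if $\alpha=2$. If $\alpha<2$, we have
\[
\sum_{k<n}H_0(k,xb_n)\le\min\{G_+(n\eta(xb_n)),\ \kappa_nn\eta(xb_n)\}.
\]
By \eqref{potter}, the range $x<\delta_n$ contributes $O(\kappa_n\delta_n^{2-\alpha'})=o(1)$, and on $[\delta_n,1]$ the sum is at most $\Lambda_+(2^{-1/\alpha}x)$. So \eqref{second} tends to $\tau^2+\int_0^12x\Lambda_+(x)\,dx$.

Let the environment $\xi_k$ consist of i.i.d.\ copies of $(\omega_+,\omega_-)$, and put
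\[
v_j=A_+(j)-A_-(j)+\EE A_-(\infty),\qquad X=\lim_{j\to\infty}v_j .
\]
The sequence $v_j$ is nondecreasing, and $v_0$ and $X$ are integrable. Also $X$ is not constant and $\mu=\EE X=\EE A_+(\infty)>0$. By Lemma \ref{classical}(a) and the independence of $A_+$ and $A_-$, the sum $b_n^{-1}\sum_{k<n}v_k(\xi_k)$ converges in law to $\LL$ after centering.

\emph{Step 2: the offspring laws.} Put $\theta=1\wedge e^{v_0}$, $r_0=e^{v_0}-\theta$ and $r_j=e^{v_j}-e^{v_{j-1}}$ for $j\ge1$. Given the environment, let the number of children be the sum of the following independent terms: a Bernoulli variable of mean $\theta$ and, for each $j\ge0$, a Poisson$(e^{-j\mu})$ number of Poisson$(r_je^{j\mu})$ variables. Its mean is $\theta+\sum r_j=e^X$. Since $1-p_0\ge\theta$, we have $B\le v_0^-$, so (A) holds. With $\lambda=1-e^{-s}$,
\begin{equation}\label{K}
K(s)=-\ln(1-\theta\lambda)+\sum_{j\ge0}e^{-j\mu}\big(1-\exp(-\lambda r_je^{j\mu})\big).
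\end{equation}
The first term lies between $\theta\lambda$ and $\theta s$.

Fix $J$ with $\sum_{i\ge J}e^{-i\mu}\le1/2$. Let $k\ge J$ satisfy $k\mu\ge t_*\vee(B+1)$, and let $K(s)=e^{-k\mu}$. By \eqref{agree}, $s\le1$, so $s/2\le\lambda\le s$. In \eqref{K}, bound the terms with $j\le k+J$ by $sr_j$ and the others by $e^{-j\mu}$. This gives $K(s)\le se^{v_{k+J}}+K(s)/2$.

For $j\le k-J$, the $j$-th term is at most $K(s)\le e^{-j\mu}/2$. This forces $\lambda r_je^{j\mu}\le\ln2$, so that term is at least $\lambda r_j/2$. Hence $K(s)\ge se^{v_{k-J}}/4$. Altogether,
\[
v_{k-J}-\ln4\le\psi(k\mu)\le v_{k+J}+\ln2 .
\]

Put $e_k=\psi_k(k\mu)-v_k(\xi_k)$. Almost surely $k\mu\ge t_*\vee(B_k+1)$ for all large $k$, and then
\[
|e_k-\chi_2(e_k)|\le v_{k+J}(\xi_k)-v_{k-J}(\xi_k).
\]
The expectations of the right side have sum at most $2J(\mu-\EE v_0)$. So $\sum_k|e_k-\chi_2(e_k)|<\infty$ a.s. The variables $\chi_2(e_k)$ are independent and bounded. Therefore $T_n-\sum_{k<n}v_k(\xi_k)$ is a deterministic number plus $O_{\PP}(\sqrt n)=o_{\PP}(b_n)$. By Step 1 and Theorem \ref{doa}, $\LL$ is a limit law of this BPRE. \done

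\subsection{Proof of Theorem \ref{fixed}}

(i) If $p_0=0$, then $\psi\ge0$, so $\Lambda_-=0$ for every limit law. Also $R=X+1$ has a finite mean and finite moments of all orders below $\alpha$. Hence the index $\tilde\alpha$ given by \eqref{alpha} is at least $\alpha$. Since $x^{1+\tilde\alpha}\pi(x)$ is nonincreasing, so is $x^{1+\alpha}\pi(x)$.

Conversely, use the tail of $F$ in the construction above. When $\Lambda_-=0$ we have $A_-\equiv0$. Then $X\sim F$ and $v_0\ge0$, so $\theta=1$ and $p_0=0$.

(ii) A stable law of index $\beta<2$ with $\Lambda_+=0$ belongs to $\mathcal L_2$, with $\tau=0$ and $g_-(u)=Cu^{\beta/2-1}$. Run the construction with $\alpha=2$, keeping its auxiliary functions $\bar F$ and $\eta$. Replace all the $A_+(k)$ by a single variable of law $F$, defined as a function of $\omega_+$. The centered sums of its copies are $O_{\PP}(\sqrt n)=o_{\PP}(b_n)$, so the limit is unchanged. Since $g_-(\infty)=0$, we have $A_-(\infty)=0$, and hence $X\sim F$. Step 2 applies without change. \done

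\subsection{Proof of Theorem \ref{clt}}

Take $b=\sqrt n$ and use the path $\mu_k$ in place of $y_k$. Note that $ck\le\mu_k\le\mu k$. Since $\EE R^2<\infty$, Kolmogorov's inequality gives $\max_{k\le n}|\widetilde T_k-\mu_k|=O_{\PP}(\sqrt n)$. The induction in Case 1 of Lemma \ref{dec} and Lemma \ref{stab} then give $U_n-\widetilde T_n=o_{\PP}(\sqrt n)$. By dominated convergence,
\[
\EE\big[(\widetilde T_n-\mu_n)-(S_n-n\mu)\big]^2\le\sum_{k<n}\EE\big(X-\psi(\mu_k)\big)^2=o(n).
\]
The central limit theorem for $S_n$ and Lemma \ref{red} prove the first assertion.

The centering $n\mu$ is allowed if and only if $n\mu-\mu_n=\sum_{k<n}(\mu-\bar\psi(\mu_k))$ is $o(\sqrt n)$. This sum lies between $n(\mu-\bar\psi(n\mu))$ and $\sum_{k<n}(\mu-\bar\psi(ck))$. So the condition is
\begin{equation}\label{half2}
\mu-\bar\psi(t)=o(t^{-1/2}).
\end{equation}

Let $p_0=0$, $m(z)=\EE_\xi\min(Z_1,z)$, $t\ge0$ and $K(s)=e^{-t}$. Then $e^{-t-X}\le s\le e^{-t}$. Using $1-e^{-x}\ge xe^{-x}$, we get
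\begin{gather*}
K(s)\ge\EE_\xi(1-e^{-sZ_1})\ge s\,m(z)e^{-sz},\\
K(s)e^{-K(s)}\le\EE_\xi(1-e^{-sZ_1})\le s\,m(1/s).
\end{gather*}
With $z=e^{t/2}$, these give
\[
\ln m(e^{t/2})-e^{-t/2}\le\psi(t)\le\ln m(e^{t+X})+e^{-t}.
\]
Writing $d(t)=\EE[X-\ln m(e^t)]$, we obtain
\[
d(2t)-e^{-t}-\EE[X;X>t]\le\mu-\bar\psi(t)\le d(t/2)+e^{-t/2}.
\]
Since $\EE[X;X>t]=o(1/t)$, condition \eqref{half2} is equivalent to $d(t)=o(t^{-1/2})$. This is \eqref{half}. \done

\subsection{Proof of Theorem \ref{dev}}

By the Markov property we may take $n_0=0$ and $Z_0=z$. Write $y_k=\mu_k(z)$, and let $Y$ be as in Lemma \ref{rep}. We have
\[
e^{\phi(0)}\ge K(1)\ge-\ln\big(p_1e^{-1}+(1-p_1)e^{-2}\big)\ge1+(1-p_1)(1-e^{-1}).
\]
By concavity of the logarithm, $\bar\psi(0)\ge\gamma\ln(2-e^{-1})\ge2\gamma/5$. So the steps of $y$ lie in $[2\gamma/5,\mu]$. Put $j=\lceil5x/\gamma\rceil$; then $y_j-y_0\ge2x$.

For the upper tail, suppose that $\Gamma\le x$ and that $\sum_{i<k}(\phi_i(y_{i+j})-\bar\psi(y_{i+j}))\le x$ for all $k\le n$. By monotonicity and induction on $k\le n$,
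\[
Y_k\le y_0+x+\sum_{i<k}\phi_i(y_{i+j})\le y_0+2x+y_{k+j}-y_j\le y_{k+j}.
\]
Hence $\PP(Y_n>y_n+\mu j)\le e^{-x}+\varepsilon_n(x)$. Since $\PP(\Gamma>0)=1-e^{-1}$, Lemma \ref{rep} gives
\begin{equation}\label{up}
\PP(\ln Z_n>y_n+\mu j)\le(1-e^{-1})^{-1}\big(e^{-x}+\varepsilon_n(x)\big).
\end{equation}

For the lower tail we may assume $j<n$, since otherwise $\ln Z_n\ge y_0\ge y_n-\mu j$. Let $\varrho$ be the fraction of generation $k$ having at least two children. Then $Z_k/Z_{k+1}\le1/(1+\varrho)\le1-\varrho/2$, and $\varrho$ has mean $\gamma$ given $Z_0,\dots,Z_k$. Hence $\EE[z/Z_j]\le e^{-\gamma j/2}$. By Lemma \ref{rep},
\[
\PP(Y_j\le y_0+x)=\EE\exp(-e^{-x}Z_j/z)\le e^x\,\EE[z/Z_j]\le e^{-x}.
\]
Suppose that $Y_j>y_0+x$ and that $\sum_{i<k}(\phi_{j+i}(y_i)-\bar\psi(y_i))\ge-x$ for all $k\le n-j$. Induction gives $Y_{j+k}\ge y_k$, so $Y_n\ge y_n-\mu j$. Since $\PP(\Gamma\le0)=e^{-1}$,
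\begin{equation}\label{low}
\PP(\ln Z_n<y_n-\mu j)\le e\big(e^{-x}+\varepsilon_n(x)\big).
\end{equation}
Adding \eqref{up} and \eqref{low} proves the main inequality.

Under the moment condition of \eqref{bern}, for $0<\lambda<1/H$,
\[
\ln\EE e^{\pm\lambda(V_i-\EE V_i)}\le\sum_{k\ge2}\frac{\lambda^k\EE X^k}{k!}\le\frac{v\lambda^2}{2(1-H\lambda)} .
\]
Doob's inequality with $\lambda=x/(nv+Hx)$ gives \eqref{bern}. Finally, for $1<p\le2$ the von Bahr--Esseen inequality \cite{vBE} gives
\[
\EE\Big|\sum_{i<n}(V_i-\EE V_i)\Big|^p\le2\sum_{i<n}\EE|V_i-\EE V_i|^p\le2^{p+1}n\,\EE X^p,
\]
and Doob's inequality gives the last bound. \done

\end{document}
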